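\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}

\begin{document}

\title{Simultaneous perturbation stochastic approximation: near-optimal one-measurement descent for smooth convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study algorithms that take one noisy function measurement per iteration, at the iterate itself, and with high probability never increase the true objective. Let the objective be convex on $\mathbb R^n$ with $L$-Lipschitz gradient and a minimizer within distance $R$ of the start. Let the noise be Gaussian with variance $\sigma^2$, and let these parameters and an initial descent direction be given. If $K=LR^2/\epsilon$ exceeds an absolute constant, the optimal number of iterations for accuracy $\epsilon$ is, up to logarithmic factors,
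\[
K+n\sqrt K+\frac{\sigma^2}{\epsilon^2}\left(K^3+n^3K^2\right).
\]
The dominant term for small $\epsilon$ and $\sigma>0$ is thus of order $\epsilon^{-5}$ and does not involve the dimension. The bound is attained by a new simultaneous perturbation algorithm, in which a predicted descent direction pays for each perturbation. We prove that three of the four terms are necessary. The necessity of $n\sqrt K$ follows from a known noiseless lower bound.
\end{abstract}

\section{Introduction}
This paper is concerned with the problem
\[
({\rm P})~~\min_{x\in\mathbb R^n} f(x),
\]
where $f$ is smooth and convex, its gradient $g$ is unavailable, and each measurement of $f$ carries noise. Stochastic approximation goes back to Robbins and Monro \cite{RM}. Kiefer and Wolfowitz \cite{KW} applied it to function values through finite differences, which take $2n$ measurements per iteration in dimension $n$. The simultaneous perturbation stochastic approximation (SPSA) of Spall \cite{Sp92} takes two. It moves against
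\[
\hat g_k=\frac{\widetilde f(x_k+c_k\xi_k)-\widetilde f(x_k-c_k\xi_k)}{2c_k}\,\xi_k,
\]
where $\widetilde f$ denotes a measurement and $\xi_k$ is uniform on $\{-1,1\}^n$.

Spall \cite{Sp97} also gave a form with one measurement, SPSA1, which has a larger variance. Later work reduced this variance by reusing the preceding measurement \cite{ZZJZ,YC} or by correlating successive perturbations \cite{LM}. Li, Xia and Xu \cite{LXX} asked whether an efficient SPSA with one measurement per iteration exists. Their algorithm SPSA1-A follows each SPSA step by a random step whose descent side is predicted, and so uses one measurement per step on average. They regard two measurements per iteration as the natural price of guaranteeing descent.

Descent is what gives this question its content. For a fixed objective, any method becomes a one-measurement method if every measured point is called an iterate, but these iterates keep moving uphill. That matters when each measurement is a trial on a running system. We therefore ask:

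\medskip
{\it Can an algorithm measure once per iteration, at its iterate, and never go uphill? If so, how many iterations does it need?}
\medskip

We answer both questions for convex $f$ with $L$-Lipschitz gradient and a minimizer within distance $R$, under Gaussian noise of variance $\sigma^2$. The parameters and one initial descent direction are given, iterates may be repeated, and success is required with high probability. For $K=LR^2/\epsilon$ above an absolute constant, the optimal number of iterations is
\begin{equation}\label{M}
M=K+n\sqrt K+\frac{\sigma^2}{\epsilon^2}\left(K^3+n^3K^2\right)
\end{equation}
up to logarithmic factors, for all $n\ge1$ and $\sigma\ge0$ (Theorem \ref{main}). Three consequences stand out.
\begin{itemize}
\item[(i)] With noise and fixed $n$, the optimal error after $N$ iterations is $(\sigma^2L^3R^6/N)^{1/5}$ for large $N$, up to a logarithm. If uphill moves are allowed, the rate is $N^{-1/2}$ up to logarithms and a polynomial in $n$ \cite{AFHKR,Sh}.
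\item[(ii)] The dimension enters additively. Finding a single new descent direction can cost about $\sigma^2n^3K^2/\epsilon^2$ measurements, and a gradient method uses about $K$ directions. This suggests the product $n^3K^3$, but the correct order is $K^3+n^3K^2$.
\item[(iii)] Without noise and for $n\ge\sqrt K$, descent costs only logarithmic factors. The count is then that of the accelerated two-measurement method of Nesterov and Spokoiny \cite{NS}, which is optimal \cite{Dorn}.
\end{itemize}

Earlier monotone methods meet different requirements. Direct search methods such as \cite{BGR} decrease $f$ along accepted iterates, while their rejected trial points are unrestricted. The bandit algorithms in \cite{Chen,SGK} keep the decisions monotone, rather than their values. Our algorithm borrows the prediction of a descent side from \cite{LXX}. It also uses the coupling of two sequences by a line search, an idea of Nemirovski developed in \cite{NGGD}. Our lower bounds use a standard change of measure \cite{KCG} and a count of monotone staircases, as in online isotonic regression \cite{KKM}.

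Section 2 presents the algorithm and its complexity. Section 3 gives the lower bounds, the main theorem and a strongly convex version. Section 4 concludes, and all proofs are in the Appendix.

{\bf Notation.} We write $f^*=f(x^*)$ for the minimum, $\|\cdot\|$ for the Euclidean or operator norm, $e_1$ for the first coordinate vector, and $t_+=\max\{t,0\}$. The projection onto a ball $\mathbb B$ is $\Pi_{\mathbb B}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants are absolute and fixed.

\section{One-measurement descent SPSA algorithm}
At iteration $k=0,\dots,N-1$, an algorithm observes $y_k=f(x_k)+\nu_k$. It then chooses $x_{k+1}$ as a measurable function of $y_0,\dots,y_k$ and a random seed. It knows $n,L,R,\sigma$, the accuracy $\epsilon>0$ and a failure probability $0<\delta\le0.1$.

\begin{ass}\label{a1}
$f$ is convex, $g$ is $L$-Lipschitz, and some minimizer satisfies $\|x^*-x_0\|\le R$.
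\end{ass}
\begin{ass}\label{a2}
The $\nu_k$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the seed, with $\sigma\ge0$.
\end{ass}
\begin{ass}\label{a3}
The algorithm is given a unit vector $w_0$ with $g(x_0)^Tw_0\le-\epsilon/R$.
\end{ass}

Without information of the last kind, even the first move could not be made safely. Such a vector exists whenever $f(x_0)-f^*\ge\epsilon$. Our lower bounds remain valid if $f(x_0)$ and $g(x_0)$ are given exactly.

We speak of an {\it $(\epsilon,\delta)$-descent algorithm with budget $N$} if, for every $(f,w_0)$ satisfying the assumptions,
\begin{equation}\label{succ}
P\big(f(x_0)\ge f(x_1)\ge\cdots\ge f(x_N)\ \text{ and }\ f(x_N)-f^*\le\epsilon\big)\ge1-\delta .
\end{equation}
An algorithm that stops early stays at its last point. Let $N^*$ be the smallest possible budget.

\subsection{The new algorithm}
The design rests on three observations.
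\begin{itemize}
\item[(a)] If $w$ is a descent direction and the slope along $v$ is small in comparison, then both $w+v$ and $w-v$ point downhill. Stepping along one and then the other reveals the slope along $v$.
\item[(b)] Such steps use up $w$, but their results supply a replacement. When the gradient is large, far fewer than $n$ random perturbations suffice for this.
\item[(c)] Walking along a line requires no perturbations. We perturb only when the line toward a target $z$ is no longer steep. At such a point, the perturbations also help to move $z$ toward $x^*$.
\end{itemize}
Perturbations are expensive only where the gradient is small, and there they improve $z$ the most. This is why the dimension enters (\ref{M}) additively.

Let $c_0,C_1,C_2$ be the constants fixed in Appendix \ref{appU}, and put
\[
\Lambda=\lceil C_2\log(nK/\delta)\rceil,\qquad \beta=\Lambda^{-8}.
\]
Rescaling $x$ and $f$ preserves $K$ and $\sigma/\epsilon$. We describe the algorithm in the units where
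\begin{equation}\label{units}
L=1,\qquad R=8C_1K,\qquad \epsilon=8C_1R .
\end{equation}
Let $\mathbb B$ be the ball of radius $R$ about $x_0$. The algorithm keeps a current point $x$, a unit descent direction $w$ and a slope threshold $\theta$. It calls three subroutines.

\medskip\noindent
{\sc Avg}$(x',\eta)$. Spend $\max\{1,\lceil2\Lambda\sigma^2/\eta^2\rceil\}$ iterations at $x'$ and return the mean of the measurements.

\medskip\noindent
{\sc Probe}$(v,p)$. With $\eta=\beta p/2$, call {\sc Avg} at $x$, $x+p(w+v)$ and $x+2pw$, in this order, obtaining $F_0,F_1,F_2$. Set $x\leftarrow x+2pw$ and return $(2F_1-F_0-F_2)/(2p)$.

\medskip\noindent
{\sc Batch}$(B)$. Put $m'=\min\{n,\Lambda^4\theta^2n/B^2\}$ and $m=\Lambda+\lceil m'\rceil$. For $i=1,\dots,m$, draw a fresh uniform $\xi_i\in\{-1,1\}^n$ and compute
$s_i=\Lambda B\cdot\text{\sc Probe}(\xi_i/(\Lambda B),\beta/m)$. Return
\[
r=\Big(\frac1m\sum_{i=1}^m s_i^2\Big)^{1/2},\qquad \hat g=\frac1m\sum_{i=1}^m s_i\xi_i .
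\]

We call the resulting method SPSA1-D, for descent. It halts at the current point if it exhausts the budget in Proposition \ref{upper} or if $\hat g=0$ in an Update step.

\begin{algorithm}[htbp]
\caption{SPSA1-D}
{\bf Input:} $x=x_0$, $w=w_0$\qquad {\bf Output:} the final point $x$
\begin{algorithmic}[1]
\For{$j=\lceil\log_2K\rceil,\dots,1,0$} \Comment{a phase}
\State $\Delta\leftarrow2^j\epsilon$, $\theta\leftarrow\Delta/(C_1R)$.
\For{$\Lambda$ repetitions} \Comment{a stage}
\State $z\leftarrow$ the center of $\mathbb B$, $\Gamma\leftarrow0$.
\While{$\Gamma<1$} \Comment{a round}
\State {\it Test.} Put $d=\|z-x\|$. If $d=0$, go to Scale. Put $u=(z-x)/d$. For $S=R,R/2,\dots$, as long as $S>8\theta$, compute $s=2S\cdot\text{\sc Probe}(u/(2S),\beta/2)$ and break if $|s|\ge3S/8$.
\State {\it Walk.} If a break occurred with $s<0$, set $w\leftarrow u$ and take steps $x\leftarrow x+\theta u/4$, calling {\sc Avg}$(\cdot,1)$ before and after each. Finish when the measured decrease of a step is below $\theta^2/2$, or when another step would make the total length exceed $d$.
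\State {\it Scale.} Set $B\leftarrow R$. While {\sc Batch}$(B)$ returns $r\le0.4B$, halve $B$, and stop the whole algorithm if $B\le2C_1$.
\State {\it Update.} Run a fresh {\sc Batch}$(B)$. Put $q=\min\{1,m/n\}$, $\gamma=q\theta^2/B^2$ and $a=c_0B\sqrt q$. Set
\[
z\leftarrow\Pi_{\mathbb B}(z-\gamma R\hat g/\theta),\qquad \Gamma\leftarrow\Gamma+\gamma,\qquad w\leftarrow-\hat g/\|\hat g\| .
\]
\State {\it Descend.} If $B>\Lambda^2\theta$, set $x\leftarrow x+aw/2$.
\EndWhile
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}
In the two lemmas, $f$ is convex and $L=1$. The first makes observation (a) precise.

\begin{lem}\label{probe}
Let $\|w\|=1$, $p>0$ and $p(1+\|v\|^2)\le\beta\le1/2$. Then
\[
\left|\frac{2f(x+p(w+v))-f(x)-f(x+2pw)}{2p}-g(x)^Tv\right|\le\beta .
\]
If also $g(x)^Tw\le-3$ and $|g(x)^Tv|\le1$, then $f(x)\ge f(x+p(w+v))\ge f(x+2pw)$.
\end{lem}

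The second bounds the bias of a simultaneous perturbation in terms of its length, without third derivatives.

\begin{lem}\label{bias}
If $\xi$ is uniform on $\{-1,1\}^n$ and $h>0$, then
$\|h^{-1}E[f(x+h\xi)\xi]-g(x)\|\le h\sqrt{2n}$.
\end{lem}

These lead to the upper bound.

\begin{prop}\label{upper}
Under Assumptions \ref{a1}--\ref{a3} with $K\ge1$, SPSA1-D is an $(\epsilon,\delta)$-descent algorithm with budget
\[
N\le C\Big(K+\Lambda\frac{\sigma^2K^3}{\epsilon^2}\Big)+\Lambda^C\Big(n\sqrt K+\frac{\sigma^2n^3K^2}{\epsilon^2}\Big).
\]
\end{prop}

The proof uses only that the noises are independent, centered and $\sigma$-sub-Gaussian, and independent of the seed.

\section{Lower bounds}
We now confront an arbitrary algorithm with two families of test functions. Put $T=K/16$ and change units so that
\begin{equation}\label{units2}
x_0=0,\qquad L=2,\qquad R=T,\qquad \epsilon=T/8 .
\end{equation}
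Write $x=(t,v)\in\mathbb R\times\mathbb R^{n-1}$. Every test function is $(1/T)$-strongly convex, has a $2$-Lipschitz gradient, and has $g(0)=-e_1$. Hence $\|x^*\|\le T$ and $f(0)-f^*\le T/2$, and the assumptions hold with $w_0=e_1$. The value $f(0)$ is constant within each family.

\subsection{Test I: a hidden wall}
For $0\le\omega\le T/4$, let
\[
f_\infty(x)=-t+\frac{\|x\|^2}{2T},\qquad f_\omega(x)=f_\infty(x)+\frac12(t-\omega)_+^2 .
\]
An algorithm running on $f_\infty$ must rule out a wall at most of the places it passes. It has only a short interval in which to notice each one.

\begin{prop}\label{wall}
Under Assumptions \ref{a1}--\ref{a3} with $K\ge10^5$,
\[
N^*\ge c\Big(K+\frac{\sigma^2K^3}{\epsilon^2}\log\frac1\delta\Big).
\]
\end{prop}

\subsection{Test II: a hidden turn}
For a unit vector $u\in\mathbb R^{n-1}$, let
\begin{align*}
\phi_u(x)&=\max\{-t,\ 9\|v\|-10u^Tv-2\},\\
f_u(x)&=\min_{x'}\Big\{\phi_u(x')+\frac12\|x-x'\|^2\Big\}+\frac{\|x\|^2}{2T}.
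\end{align*}
The algorithm must find $u$, which takes about $n$ bits, before the objective has fallen by more than a constant. A bounded monotone signal conveys these bits slowly.

\begin{prop}\label{turn}
Under Assumptions \ref{a1}--\ref{a3} with $K\ge10^5$,
\[
N^*\ge c\,\frac{\sigma^2n^3K^2}{\epsilon^2\log^2(2n)} .
\]
\end{prop}

\subsection{Optimal complexity}
The remaining term $n\sqrt K$ matters only if $n>\sqrt K$ and $\sigma<\epsilon/(nK^{3/4})$. For that nearly noiseless range we use a result of Dorn et al.\ \cite[Theorem 2.1]{Dorn}. It states that, for $K\ge32$, a randomized algorithm needs at least $cn\min\{n,\sqrt K\}$ exact function values to solve all convex quadratic problems satisfying Assumption \ref{a1} to accuracy $\epsilon$.

\begin{theorem}\label{main}
There is an absolute constant $K_0$ such that, under Assumptions \ref{a1}--\ref{a3}, for all $K\ge K_0$, $n\ge1$, $\sigma\ge0$ and $0<\delta\le0.1$,
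\[
c\Lambda^{-2}M\le N^*\le\Lambda^CM,
\]
where $M$ is given by (\ref{M}). Moreover, fix $n,L,R$ and $\sigma>0$, and take $\delta=1/K$. Then for all sufficiently small $\epsilon$,
\[
c\,\frac{\sigma^2L^3R^6}{\epsilon^5}\log K\le N^*\le C\,\frac{\sigma^2L^3R^6}{\epsilon^5}\log K,
\]
with absolute constants $c,C$.
\end{theorem}

For strongly convex functions, the condition number takes the place of $K$.

\begin{prop}\label{strong}
Let Assumption \ref{a2} hold. Replace Assumptions \ref{a1} and \ref{a3} by the following: $f$ is $\mu$-strongly convex, $g$ is $L$-Lipschitz, $f(x_0)-f^*\le\Delta_0$, and a unit vector $w_0$ with $g(x_0)^Tw_0\le-\sqrt{\mu\epsilon}$ is given. Suppose that $\mu$ and $\Delta_0\ge4\epsilon$ are known and that $\kappa=L/\mu\ge10^4$. With $\Lambda'=C\log(n\kappa\Delta_0/(\epsilon\delta))$,
\begin{align*}
N^*&\ge c\Big[\kappa+\frac{\sigma^2}{\epsilon^2}\Big(\kappa^3\log\frac1\delta+\frac{n^3\kappa^2}{\log^2(2n)}\Big)\Big],\\
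N^*&\le(\Lambda')^C\Big[\kappa+n\sqrt\kappa+\frac{\sigma^2}{\epsilon^2}\big(\kappa^3+n^3\kappa^2\big)\Big].
\end{align*}
The bounds agree up to logarithmic factors if $n\le\sqrt\kappa$ or $\sigma\ge\epsilon/(n\kappa^{3/4})$.
\end{prop}

\section{Conclusion}
Given one initial descent direction, a smooth convex function can be minimized with one noisy measurement per iteration and, with high probability, no uphill move. We have determined the cost of doing so under Gaussian noise, up to logarithmic factors. The noise contributes two separate terms: one for detecting the end of a slope, and one for finding a new direction. Only the second depends on the dimension. These are worst-case results, and we report no numerical experiments. The constants and logarithmic powers in SPSA1-D are large. A practical version, and adaptation to unknown $L$ and $\sigma$, remain to be developed.

\appendix

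\section{Proof of Lemma \ref{probe}.}
Write $f(x+d)=f(x)+g(x)^Td+\rho(d)$, where $0\le\rho(d)\le\|d\|^2/2$. The expression inside the absolute value equals
\[
\rho(p(w+v))/p-\rho(2pw)/(2p).
\]
Both terms lie in $[0,\beta]$, which proves the first claim. Under the additional hypotheses,
\[
f(x+p(w+v))-f(x)\le p(-3+1+\beta)<0 .
\]
By convexity and the Lipschitz property of $g$,
\begin{align*}
f(x+p(w+v))-f(x+2pw)&\ge p\,g(x+2pw)^T(v-w)\\
&\ge p\big(2-2p(1+\|v\|)\big)\ge p(2-3\beta)>0 .
\end{align*}
\qed

\section{Proof of Lemma \ref{bias}.}
This is the convex Poincar\'e argument; see \cite[Chapter 3]{BLM}. The function $\psi(\xi)=f(x+h\xi)-hg(x)^T\xi$ is convex, and $\|\nabla\psi(\xi)\|\le h^2\sqrt n$ on the cube. Let $\xi^{(j)}$ be $\xi$ with its $j$-th sign reversed. The Efron--Stein inequality and convexity give
\[
{\rm Var}\,\psi\le\frac12\sum_jE\big(\psi(\xi)-\psi(\xi^{(j)})\big)_+^2\le2E\|\nabla\psi(\xi)\|^2\le2h^4n .
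\]
The coordinates of $\xi$ are centered and orthonormal, so $\|E[\psi(\xi)\xi]\|^2\le{\rm Var}\,\psi$ by Bessel's inequality. Finally, $E[\psi(\xi)\xi]=E[f(x+h\xi)\xi]-hg(x)$. \qed

\section{Proof of Proposition \ref{upper}.}\label{appU}
We use the units (\ref{units}), in which $\theta\ge8$ in every phase.

{\it Step 1. Constants and regular runs.}
Let $\Xi=(\xi_1,\dots,\xi_m)$ be an $n\times m$ matrix of independent uniform signs, and let $b$ be a fixed vector. We use Hoeffding's inequality, Bernstein's inequality and the norm bound for sub-Gaussian matrices \cite[Theorems 2.2.2, 2.8.1 and 4.4.5]{Ver}. They give an absolute constant $C_0$ such that, for $m\ge\Lambda$, each of the following fails with probability at most $2e^{-c\Lambda}$:
\begin{gather}
|b^T\xi_i|\le\Lambda\|b\|/2\quad\text{for a given }i,\label{H}\\
0.9\|b\|\le\Big(\frac1m\sum_i(b^T\xi_i)^2\Big)^{1/2}\le1.1\|b\|,\label{Be}\\
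\|\Xi\|\le C_0(\sqrt n+\sqrt m).\label{Op}
\end{gather}
Put $c_0=1/(36C_0)$ and $C_1=\max\{60,6/c_0\}$. The constant $C_2$ is chosen last and large. In particular, $\Lambda$ exceeds any required absolute constant, there are at most $\Lambda$ phases, and $\log_2R+2\le\Lambda$.

In each round, let $\bar x$ be the current point when Scale begins, and put $\bar g=g(\bar x)$. In a batch, let $x^{(i)}$ be the current point before probe $i$. These points lie on a line in direction $w$, and they are determined before any sign of that batch is drawn.

Call the run {\it regular} up to a given time if the following have held so far.
\begin{itemize}
\item[(R1)] Every call {\sc Avg}$(\cdot,\eta)$ had error at most $\eta$.
\item[(R2)] In every batch, (\ref{H}) held for $b=g(x^{(i)})$ and for $b=g(x^{(i)})-\bar g$, (\ref{Be}) held for $b=\bar g$, and (\ref{Op}) held.
\item[(R3)] Every completed phase ended with $f(x)-f^*\le\Delta$.
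\end{itemize}
Each single requirement in (R1) and (R2) fails with probability at most $2e^{-c\Lambda}$, conditionally on the history before the call or batch concerned. In Steps 2--4 the run is regular. Every phase then begins with $f(x)-f^*\le2\Delta$; for the first phase this follows from $f(x_0)-f^*\le R^2/2$.

{\it Step 2. No move goes uphill.}
We show by induction that no move increases $f$ and that every round starts with $g(x)^Tw\le-4$. The latter holds initially by Assumption \ref{a3}. As long as $f$ has not increased,
\[
\|g(x)\|^2\le2(f(x)-f^*)\le R^2 .
\]
A probe in Test moves the current point by $\beta$, and a batch moves it by $2\beta$. All probes of one round therefore move it by at most $3\Lambda\beta\le1$ in total.

{\it Test.} Let $s^*$ be the slope along $u$ at the start of the round. Suppose that $|s^*|\le S$, as is true for $S=R$. At the current point, $g(x)^Tw\le-3$ and $|g(x)^Tu|/(2S)\le1$. By Lemma \ref{probe} and (R1), the probe does not go uphill, and
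\[
|s-s^*|\le4\beta S+1\le S/8 .
\]
If there is no break, then $|s^*|\le S/2$ and the argument repeats. If there is a break, then $s^*$ has the sign of $s$ and $|s^*|\ge S/4>2\theta$. Thus Walk is entered only with $-g(x)^Tu\ge\theta$. If it is not entered, then $-g(x)^Tu\le8\theta+1$.

{\it Walk.} Consider a step that starts with $-g(x)^Tu\ge\theta$. It decreases $f$ by at least $\theta^2/4-\theta^2/32\ge\theta^2/5$, and it ends with $-g(x)^Tu\ge3\theta/4\ge6$. Let $A$ be its true decrease divided by its length $\theta/4$. The final value of $-g(x)^Tu$ lies in $[A-\theta/8,A]$, and $A$ is measured with error at most $8/\theta\le\theta/8$. If the measured decrease is at least $\theta^2/2$, the next step therefore starts with $-g(x)^Tu\ge\theta$ again. Otherwise the walk ends with $-g(x)^Tu\le3\theta$. Whether or not Walk is entered, $g(x)^Tw\le-3$ holds at all later probes of the round.

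{\it Scale.} Suppose that $\|\bar g\|\le B$, as is true for $B=R$. For $v=\xi_i/(\Lambda B)$ we have $1+\|v\|^2\le m$. Since $\|g(x^{(i)})\|\le B+1\le2B$, (\ref{H}) gives $|g(x^{(i)})^Tv|\le1$. By Lemma \ref{probe}, the probes do not go uphill, and
\begin{equation}\label{si}
|s_i-\bar g^T\xi_i|\le2\Lambda\beta B+\tfrac32\Lambda^2\beta\le B/100 .
\end{equation}
With (\ref{Be}), this yields
\[
0.9\|\bar g\|-B/100\le r\le1.1\|\bar g\|+B/100 .
\]
So $B$ is halved only if $\|\bar g\|\le B/2$. If Update is reached, then $B/3\le\|\bar g\|\le B$.

{\it Update and Descend.} The same argument applies to the fresh batch. By (\ref{Be})--(\ref{si}),
\[
\bar g^T\hat g\ge0.3B\,(0.3B-0.01B)\ge\frac{B^2}{12},\qquad
\|\hat g\|\le\frac{\|\Xi\|\,r}{\sqrt m}\le\frac{3C_0B}{\sqrt q}.
\]
The new direction thus satisfies $\bar g^Tw\le-a$, and $g(x)^Tw\le-(a-1)$ at the current point.

Call a completed round {\it small} if $B\le\Lambda^2\theta$, and {\it large} otherwise. The definitions of $m$ and $q$ give
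\begin{equation}\label{types}
\begin{array}{ll}
\text{small rounds:}& q=1,\quad \gamma\ge\Lambda^{-4},\quad a\ge2c_0C_1\ge12;\\[2pt]
\text{large rounds:}& q\ge m'/n=\Lambda^4\theta^2/B^2,\quad\gamma<1,\quad a\ge c_0\Lambda^2\theta\ge12 .
\end{array}
\end{equation}
In a large round, Descend decreases $f$ by at least $a(a-1)/2-a^2/8\ge a^2/4$, and it leaves $g(x)^Tw\le-(a/2-1)\le-5$. A small round ends with $g(x)^Tw\le-11$. The induction is complete. It also follows that
\begin{equation}\label{energy}
\sum_{\text{large rounds of a phase}}a^2\le8\Delta .
\end{equation}

{\it Step 3. Location of the iterates.}
Moving along the segment toward $z\in\mathbb B$ does not increase the distance to $\mathbb B$. A walk is such a move, translated by the probes of Test. In one round, the distance to $\mathbb B$ therefore grows by at most the displacement due to probes and to Descend.

By (\ref{types}) and (\ref{energy}), the large rounds of a phase contribute at most
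\[
\sum a\le\frac{8\Delta}{c_0\Lambda^2\theta}=\frac{8C_1R}{c_0\Lambda^2}\le\frac R{2\Lambda}.
\]
A stage has at most $\Lambda^4$ small rounds. The small rounds of a phase and a possible unfinished round contribute at most $(\Lambda^5+1)3\Lambda\beta\le R/(2\Lambda)$. Hence the current point always lies within distance $R$ of $\mathbb B$, so $d\le3R$ and $\|\bar x-x^*\|\le3R$.

This has two consequences. First, if the algorithm stops in Scale, then
\[
f(x)-f^*\le f(\bar x)-f^*\le2C_1\cdot3R\le\epsilon .
\]
Second, in every round, before $z$ is updated,
\begin{equation}\label{cut}
\bar g^T(\bar x-z)\le25\theta R .
\end{equation}
This is trivial if $d=0$. Otherwise, write $z-\bar x=d'u-b$, where $0\le d'\le3R$ and $b$ is the displacement in Test, so $\|b\|\le1$. By Step 2, either $-\bar g^Tu\le8\theta+1$ or $d'<\theta/4$. Since $\|\bar g\|\le R$ and $\theta\ge8$, both cases give (\ref{cut}).

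{\it Step 4. The number of measurements.}
A phase contains at most $10\Delta/\theta^2=10C_1^2R^2/\Delta$ walking steps. Summing over phases gives at most $CK$ steps, which use at most $CK(1+\Lambda\sigma^2)$ measurements.

Now consider the large rounds of one stage, and let $m,m'$ refer to their Update batches. We have $\sum\gamma\le2$ and $q=a\sqrt\gamma/(c_0\theta)$. By (\ref{energy}) and the Cauchy--Schwarz inequality,
\[
\sum q\le\frac{4\sqrt\Delta}{c_0\theta}\le C\sqrt K .
\]
Since $m\le2\Lambda nq$, it follows that $\sum m\le C\Lambda n\sqrt K$. Next, (\ref{types}) gives $\gamma\ge(m')^2/(\Lambda^4n^2)$, and so
\[
\sum(m')^3\le n\sum(m')^2\le2\Lambda^4n^3 .
\]
Always $m\le2\Lambda+m'$ and $m\le2\Lambda n$. There are at most $\Lambda^2$ stages, each with at most $\Lambda^4$ small rounds. Summing over all completed rounds, we obtain
\begin{equation}\label{sums}
\sum m\le\Lambda^Cn\sqrt K,\qquad \sum m^3\le\Lambda^C(n^3+n\sqrt K).
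\end{equation}

A batch of size $m$ uses at most $3m(1+8\Lambda\sigma^2m^2/\beta^4)$ measurements. A round has at most $\Lambda$ batches, none larger than its Update batch. Its Test uses at most $\Lambda^C(1+\sigma^2)$ measurements. An unfinished round uses at most $\Lambda^C(n+\sigma^2n^3)$ outside Walk. By (\ref{sums}), the total is at most
\[
CK(1+\Lambda\sigma^2)+\Lambda^C\big(n\sqrt K+\sigma^2n^3+\sigma^2n\sqrt K\big).
\]
The last term is absorbed by the others, because $\Lambda^Cn\sqrt K\le K+\Lambda^{2C}n^2$. In the units (\ref{units}) we have $\sigma=64C_1^2K\cdot(\sigma/\epsilon)$. So a regular run respects the stated budget. The same count shows that it meets at most $\Lambda^CnK$ requirements of types (R1) and (R2).

{\it Step 5. Progress in a stage.}
Condition on a regular history up to the start of an Update batch, and suppose that $f(\bar x)-f^*>\Delta$. We do not condition on the regularity of this batch. The pairs $(s_i,\xi_i)$ are then independent.

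Put $p=\beta/m$ and $h=p/(\Lambda B)$. The values $F_0,F_2$ and the noises of probe $i$ are independent of $\xi_i$. Hence
\[
E[s_i\xi_i]=h^{-1}E\big[f(x^{(i)}+pw+h\xi_i)\xi_i\big].
\]
With $v=\xi_i/(\Lambda B)$, we have $h\sqrt n=p\|v\|\le\beta/2$. Lemma \ref{bias} gives
\[
\|E\hat g-\bar g\|\le\beta+3\Lambda\beta\le1 .
\]
By the first part of Lemma \ref{probe}, $s_i$ is the sum of $g(x^{(i)})^T\xi_i$, a term bounded by $\Lambda\beta B$, and a centered noise with standard deviation at most $\Lambda\beta B$. Thus $Es_i^2\le4B^2$, and
\[
E\|\hat g\|^2\le(B+1)^2+4nB^2/m\le8B^2/q .
\]
Convexity gives $\bar g^T(\bar x-x^*)>\Delta$. Together with (\ref{cut}) and $\|z-x^*\|\le2R$, this implies
\[
(E\hat g)^T(z-x^*)\ge\Delta-26\theta R .
\]
Let $\alpha=\gamma R/\theta=q\theta R/B^2$, and let $z^+$ be the updated target. Since $x^*\in\mathbb B$ and $\Delta\ge60\theta R$,
\begin{align}
E\|z^+-x^*\|^2&\le\|z-x^*\|^2-2\alpha(\Delta-26\theta R)+8\alpha\theta R\nonumber\\
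&\le\|z-x^*\|^2-\alpha\Delta=\|z-x^*\|^2-C_1R^2\gamma .\label{drift}
\end{align}

Let $I_l$ indicate that round $l$ of the stage reaches Update with a regular history and with $f(\bar x)-f^*>\Delta$. By Step 2, $I_l$ is nonincreasing in $l$. Both $I_l$ and $\gamma_l$ are known before the Update batch. Multiply (\ref{drift}) by $I_l$ and sum over $l$. Since the stage starts with $\|z-x^*\|\le R$, we get
\[
E\sum_lI_l\gamma_l\le1/C_1,
\]
conditionally on the history before the stage. If the stage is completed, the run has been regular during it, and $f(x)-f^*>\Delta$ at its end, then $\sum_lI_l\gamma_l\ge1$. This event has conditional probability at most $1/2$.

{\it Step 6. The failure probability.}
If the first violation of regularity is of type (R3), the last event occurs in all $\Lambda$ stages of some phase. This has probability at most $\Lambda2^{-\Lambda}$. By Step 4, the first violation is of type (R1) or (R2) with probability at most $\Lambda^CnKe^{-c\Lambda}$. For large $C_2$, the sum is at most $\delta$. A regular run never goes uphill, stays within the budget, and ends with $f(x)-f^*\le\epsilon$. \qed

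\section{Proof of Proposition \ref{wall}.}
Use the units (\ref{units2}) and fix an $(\epsilon,\delta)$-descent algorithm with budget $N$. Let $P_\omega$ and $P_\infty$ be the laws of its runs on $f_\omega$ and $f_\infty$. Let $t_k$ be the first coordinate of $x_k$, and let $\tau$ be the first $k$ with $t_k>\omega+8$. Define
\[
A_\omega=\{\tau\le N,\ f_\omega(x_\tau)>f_\omega(x_{\tau-1})\},\qquad
Z_\omega=\#\{k<N:\ \omega<t_k\le\omega+8\}.
\]
By (\ref{succ}), $P_\omega(A_\omega)\le\delta$. Write $\langle\cdot\rangle$ for the uniform average over $\omega\in[0,T/4]$. Every trajectory satisfies $\langle Z_\omega\rangle\le32N/T$.

Consider a trajectory that is successful for $f_\infty$. The decreases $D_k=f_\infty(x_{k-1})-f_\infty(x_k)$ are nonnegative and sum to at most $T/2$. Also $t_N\ge-f_\infty(x_N)\ge3T/8$, so $\tau\le N$ for every $\omega$. Since $t_{\tau-1}\le\omega+8$,
\[
f_\omega(x_\tau)-f_\omega(x_{\tau-1})\ge-D_\tau+\frac{(t_\tau-\omega)^2-64}{2}\ge-D_\tau+8(t_\tau-\omega-8).
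\]
So $A_\omega$ holds unless $\omega+8\in\bigcup_k[t_k-D_k/8,t_k]$. This set has length at most $T/16$. Therefore
\begin{equation}\label{avg}
\langle P_\infty(A_\omega)\rangle\ge\tfrac34(1-\delta)\ge\tfrac23 .
\end{equation}

Run the algorithm on $f_\infty$ and $f_\omega$ with the same seed and noises. If $Z_\omega=0$ in the first run, the trajectories coincide up to and including time $\min\{\tau,N\}$. Thus $P_\omega(A_\omega)\ge P_\infty(A_\omega)-E_\infty Z_\omega$. Averaging gives $\delta\ge2/3-32N/T$, and so $N\ge T/64$.

Now let $\sigma>0$. The event $A_\omega$ is determined by the seed and the measurements with $k<\min\{\tau,N\}$. At these iterates, $f_\omega-f_\infty$ is at most $32$, and it vanishes unless $k$ is counted by $Z_\omega$. By the chain rule, the Kullback--Leibler divergence of the stopped experiment under $P_\infty$ from that under $P_\omega$ is at most $512E_\infty Z_\omega/\sigma^2$. By data processing, it is at least $P_\infty(A_\omega)\log(1/\delta)-\log2$. Averaging and using (\ref{avg}), we find
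\[
\frac{2^{14}N}{\sigma^2T}\ge\frac23\log\frac1\delta-\log2\ge\frac13\log\frac1\delta .
\]
Since $T=K/16$ and $\sigma=(T/8)(\sigma/\epsilon)$, the two bounds prove the proposition. \qed

\section{Proof of Proposition \ref{turn}.}
We may assume $\sigma>0$. We may also assume $n\ge1000$, since otherwise Proposition \ref{wall} suffices. Use the units (\ref{units2}), so that $T>4000$, and put $H=500$.

{\it Step 1. Geometry.}
The function $\phi_u$ is convex and $19$-Lipschitz. Its Moreau envelope, the first term of $f_u$, is therefore convex, has a $1$-Lipschitz gradient, and lies between $\phi_u-181$ and $\phi_u$. At $x=0$ the inner minimum is attained at $e_1$, so $f_u(0)=-1/2$ and $\nabla f_u(0)=-e_1$. Evaluation at $(T/2)(1,u)$ gives $f_u^*\le-T/4$. Hence a successful run ends with $f_u(x_N)\le-T/8<-H$.

Let $U$ be a maximal set of unit vectors in $\mathbb R^{n-1}$ with pairwise inner products at most $1/2$. A cap $\{u':u^Tu'\ge1/2\}$ has normalized measure at most $e^{-(n-1)/8}$ \cite[Lemma 2.2]{Ball}. The caps around the points of $U$ cover the sphere, so $|U|\ge e^{(n-1)/8}$. For distinct $u,u'\in U$,
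\begin{equation}\label{sep}
f_u(x)<-H\quad\Longrightarrow\quad f_{u'}(x)>0 .
\end{equation}
Indeed, the left side implies $10u^Tv-9\|v\|>317$. Thus $\|v\|>317$ and $u^Tv>0.9\|v\|$. It follows that
\[
(u')^Tv\le\cos(\pi/3-\arccos0.9)\|v\|\le0.83\|v\|,
\]
and so $f_{u'}(x)\ge0.7\cdot317-2-181>0$.

Fix an $(\epsilon,\delta)$-descent algorithm with budget $N$. Regard its trajectory as a function of the seed and the measurements, and let $P_u$ be their law under $f_u$. Put $\mu_k=f_u(x_k)$, let $\tau_u$ be the first $k$ with $\mu_k<-H$, and define
\[
A_u=\{\tau_u\le N,\ \mu_0\ge\mu_1\ge\cdots\ge\mu_{\tau_u}\}.
\]
Then $P_u(A_u)\ge0.9$. The events $A_u$, $u\in U$, are pairwise disjoint. To see this, suppose that $A_u$ and $A_{u'}$ both hold with $\tau_u\le\tau_{u'}$. Then (\ref{sep}) gives $f_{u'}(x_{\tau_u})>0>f_{u'}(x_0)$, which contradicts $A_{u'}$.

{\it Step 2. Staircase approximation.}
Put $J=\lfloor n/(40\log n)\rfloor\ge1$. Split $\{0,\dots,N-1\}$ into at most $J^2$ consecutive blocks of length at most $b=\lceil N/J^2\rceil$. Let $\mathcal S$ be the set of nonincreasing sequences that are constant on blocks and take values in $\{0,-H/J,\dots,-H\}$. Such a sequence is determined by the first block, if any, at or below each of the $J$ negative levels. Hence
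\[
|\mathcal S|\le(J^2+1)^J\le e^{n/20}.
\]

Fix $u$. Call an index $k<N$ {\it active} if $\mu_0\ge\cdots\ge\mu_k\ge-H$. For active $k$, take the value of $\mu$ at the first index of the block containing $k$, and round it up to a multiple of $H/J$. Call the result $\hat\mu_k$. Both $\hat\mu_k$ and the activity of $k$ are determined before $y_k$ is observed. The sequence $(\hat\mu_k)$ is an initial segment of a member of $\mathcal S$.

Let $D_i$ be the decrease of $\mu_k$ over the active indices of block $i$, so that $\sum_iD_i\le H$. In that block, $0\le\hat\mu_k-\mu_k\le H/J+D_i$, and the term $D_i$ can be omitted at its first index. Therefore
\[
\sum_{k\text{ active}}(\hat\mu_k-\mu_k)^2\le\frac{2NH^2}{J^2}+2(b-1)\sum_iD_i^2\le\frac{4NH^2}{J^2}=:\sigma^2V .
\]

{\it Step 3. Change of measure.}
Define
\begin{align*}
\ell_u&=\sum_{k\text{ active}}\frac{(y_k-\hat\mu_k)^2-(y_k-\mu_k)^2}{2\sigma^2}\\
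&=\sum_{k\text{ active}}\frac{(\mu_k-\hat\mu_k)(y_k-\mu_k)}{\sigma^2}+\sum_{k\text{ active}}\frac{(\mu_k-\hat\mu_k)^2}{2\sigma^2}.
\end{align*}
Under $P_u$, the first sum in the last line is a centered martingale with variance at most $V$. The second is at most $V/2$. Since $V/2+2\sqrt V\le V+2$, Chebyshev's inequality gives
\[
P_u\big(A_u\cap\{\ell_u\le V+2\}\big)\ge0.9-0.25\ge1/2 .
\]

For $s\in\mathcal S$, let $Q_s$ be the law of the run in which the algorithm receives $y_k=s_k+\nu_k$, whatever its iterates are. This law does not depend on $u$. The event $A_u\cap\{\tau_u=j,\ \ell_u\le V+2\}$ is determined by the seed and $y_0,\dots,y_{j-1}$, and on it the active indices are $0,\dots,j-1$. There the $P_u$-density of these measurements, given the seed, equals $e^{\ell_u}$ times their $Q_s$-density for some $s\in\mathcal S$. Integrating and summing over $j$, we get
\[
\frac12\le e^{V+2}\sum_{s\in\mathcal S}Q_s(A_u).
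\]
Now sum over $u$. The $A_u$ are disjoint, so $|U|/2\le e^{V+2}|\mathcal S|$. Thus
\[
V\ge\frac{n-1}8-\frac n{20}-3\ge\frac n{20},
\]
which means $N\ge\sigma^2nJ^2/(80H^2)$. Substituting $\sigma=(K/128)(\sigma/\epsilon)$ completes the proof. \qed

\section{Proof of Theorem \ref{main}.}
The upper bound is Proposition \ref{upper}. Propositions \ref{wall} and \ref{turn} give all terms of the lower bound except $n\sqrt K$. That term is at most $K$ unless $n>\sqrt K$, which we now assume.

Take a descent algorithm with budget $N^*$, and suppose that exact values of a convex quadratic are available. Central differences give $g(x_0)$ from $2n$ values. If $\|g(x_0)\|<\epsilon/R$, return $x_0$. Otherwise set $w_0=-g(x_0)/\|g(x_0)\|$ and run the descent algorithm $\lceil\log_{10}K\rceil$ times independently, adding artificial noise to the exact values. Return the best point among $x_0$ and the outputs. Its error is at most $\epsilon$ with probability at least $1-1/K$, and at most $2\epsilon$ in expectation. The result of \cite{Dorn} stated in Section 3.3, applied with accuracy $2\epsilon$, gives
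\[
2n+1+\lceil\log_{10}K\rceil(N^*+1)\ge cn\sqrt K .
\]
For large $K_0$, it follows that $N^*\ge cn\sqrt K/\log K$.

For the last assertion, take $\delta=1/K$. Then $\Lambda\le C\log K$ once $K\ge n$. As $\epsilon\to0$, every term in Proposition \ref{upper} other than $C\Lambda\sigma^2K^3/\epsilon^2$ is of lower order. Proposition \ref{wall} gives the matching lower bound. \qed

\section{Proof of Proposition \ref{strong}.}
For the lower bound, take $T=\kappa/2$ and units in which $L=2$, $\mu=1/T$ and $\epsilon=T/8$. The test functions of Section 3 satisfy $f(0)-f^*\le4\epsilon$ and $g(0)^Te_1=-1\le-\sqrt{\mu\epsilon}$. They are therefore admissible. Since $T>4000$, the proofs of Propositions \ref{wall} and \ref{turn} apply without change.

For the upper bound, choose units with $L=1$ and $\sqrt{\mu\epsilon}=16C_1$, so that $\epsilon=256C_1^2\kappa$. Run SPSA1-D with $\Lambda=\lceil\Lambda'\rceil$ and phases $j=\lceil\log_2(\Delta_0/\epsilon)\rceil,\dots,0$. At the start of each phase, redefine $R=2\sqrt{\Delta/\mu}$ and let $\mathbb B$ be the ball of radius $R$ about the current point.

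Suppose that the phase starts with $f(x)-f^*\le2\Delta$. Then $x^*\in\mathbb B$, and $\|g\|\le2\sqrt\Delta\le R$ on the current sublevel set. Moreover,
\[
\theta=\frac{\sqrt{\mu\Delta}}{2C_1}\ge8,\qquad \frac{R^2}{\Delta}=4\kappa,\qquad R>2C_1,\qquad \log_2R+2\le\Lambda .
\]
There are at most $\Lambda$ phases. A stop in Scale is correct, because then $f(\bar x)-f^*\le(2C_1)^2/(2\mu)\le\epsilon$. These are the properties of the parameters used in Appendix \ref{appU}. That proof therefore applies with $4\kappa$ in place of $K$, except that the number of walking steps is now at most $C\kappa$ in each phase. The extra factor is at most $\Lambda$, and the stated bound follows. \qed

\end{document}
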